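# Keep Up with the Oracle: Which Goodness Functions Can Be Learned in Online Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online fair division when utilities must be learned from item-agent features and noisy bandit feedback. We ask whether a learner can give every agent, at every time and on every item sequence, almost the utility she would have received from a greedy oracle that knew all utilities from the start. For every power-mean goodness function with exponent $-\infty<p<1$, we give an algorithm under which no agent loses more than $\tilde O(T^{4/5})$ in $T$ rounds. For Nash welfare with a fixed number of agents, the optimal loss is $\tilde\Theta(T^{3/4})$. We then prove a converse. With at least three agents, among the increasing, concave, homogeneous goodness functions that vanish when some agent has nothing, *only* power means permit sublinear loss, even if only aggregate welfare is compared. Weighted Gini functions with positive, non-constant weights also force linear loss.

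## 1. Introduction

A platform that assigns arriving users (items) to service providers (agents) may see each user only once, so it has to learn utilities from features. Verma et al. (2026) model this task as a contextual bandit. A *goodness function* of the agents' total utilities expresses the desired balance between fairness and efficiency. An oracle that knows the utilities gives each item to the agent for whom this function increases most.

Their regret compares each decision with the best decision *given the learner's own history*. The benchmark therefore inherits the consequences of all earlier mistakes. They also define regret against an oracle that has been in charge from the first round, and they leave its analysis open. This second comparison is the one a provider would care about:

***For which goodness functions can a learner leave every agent almost as well off as the oracle would have?***

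There are three difficulties.

**① Mistakes change the future.** After one disagreement, the learner and the oracle have different totals. They can then keep disagreeing even on items whose values are known exactly.

**② Optimism fails.** A fair rule strongly favors poor agents. A small confidence bonus can therefore divert almost all items to an agent who gains nothing from them (Example 1).

**③ The oracle's totals cannot be inferred.** Statistically invisible differences in values can change these totals by $\Omega(T)$. Our algorithms instead maintain an approximate upper bound on them. This suffices for power means, where the contest between two agents does not depend on the total of a third.

The contributions are as follows.

- **A guarantee for each agent.** Every power-mean oracle with $-\infty<p<1$ can be followed with loss $\tilde O(T^{4/5})$ on arbitrary item sequences, with no lower bound on values (Theorem 1).
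- **The optimal rate for Nash welfare.** For a fixed number of agents, the minimax exponent is $3/4$. The lower bound already holds for i.i.d. items (Theorems 2 and 3).
- **A characterization.** If there are at least three agents and each is essential to the goodness function, then either it is a power mean or every learner has linear loss (Theorem 4). The weighted Gini functions on which Verma et al. focus also have linear loss (Theorem 5).

### 1.1 Related Work

**Fair division with bandit feedback.** For finitely many i.i.d. item types, Yamada et al. (2024) obtain $\tilde O(\sqrt T)$ regret in Nash welfare. Procaccia et al. (2024) and Schiffer and Zhang (2025) maximize total utility subject to fairness in expectation. Agrawal et al. (2016) and Do et al. (2023) treat concave objectives with stochastic contexts. These works measure aggregate regret against a stationary benchmark. Our criterion is closer in spirit to policy regret (Arora et al., 2012) and counterfactual envy (Sinclair et al., 2022).

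**Greedy allocation with known values.** Greedy Nash allocation and the closely related PACE algorithm have guarantees under stochastic, nonstationary and adversarial arrivals (Gao et al., 2021; Yang et al., 2023, 2024). Yang et al. (2026) study power means. By Theorem 1, any lower bound on an agent's utility under the greedy rule, in any arrival model, transfers to bandit feedback up to a sublinear term.

**Borrowed ideas.** Exploring whenever a confidence interval is wide follows Auer (2002). Initial seed utilities, and sequences of tiny growing values that capture a greedy rule, appear in Yang et al. (2023); see also Banerjee et al. (2022). The invariant behind Theorem 2 is inspired by subset-sum arguments for the carpool problem (Fagin and Williams, 1983; Ajtai et al., 1998). It is classical that separability and homogeneity single out power means (Moulin, 2003). The new content of Theorem 4 is that *learnability forces separability*.

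## 2. Problem Setting

**Online fair division.** There are $N\ge2$ agents and a known horizon $T$. In round $t$, the learner sees a feature vector $x_{t,n}$ for each agent $n$. The item has unknown value $v_{t,n}=f(x_{t,n})\in[0,1]$ to that agent. The learner selects $n_t$ and observes $v_{t,n_t}$ plus conditionally $1$-sub-Gaussian noise. The item sequence is arbitrary, and our upper bounds allow it to be adaptive.

An instance is *linear* if $f(x)=x^\top\theta^\star$, where the features and $\theta^\star$ lie in $\mathbb R^d$ and have norm at most $2$.

**The two trajectories.** Let $e_n$ denote the $n$-th unit vector. Given a goodness function $G$, the totals of the learner and the oracle evolve as
$$U_t=U_{t-1}+v_{t,n_t}e_{n_t},\qquad U^\star_t=U^\star_{t-1}+v_{t,j_t}e_{j_t},$$
where $j_t\in\arg\max_nG(U^\star_{t-1}+v_{t,n}e_n)$. Both start at the same vector in $(0,1]^N$, as after a round-robin initialization with positive values. Our algorithms need not know this vector, and all results hold for every tie-breaking rule. Totals are sums of expected utilities; Appendix C discusses noisy totals.

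**Performance measures.** The *individual regret* and the *oracle regret* are
$$\mathfrak I_T=\max_{0\le t\le T}\max_n\,(U^\star_{t,n}-U_{t,n}),\qquad \mathfrak R^\star_T=\sum_{t=1}^T\big[G(U_t^\star)-G(U_t)\big].$$
The latter is the measure left open by Verma et al. Since totals grow linearly, the trivial bounds are $T$ and $O(T^2)$.

**Utility estimates.** We use any estimator that supplies intervals $[\underline v_{t,n},\bar v_{t,n}]\subseteq[0,1]$ of width $\Delta_{t,n}$. For a known $H\ge1$ and any selection rule, we require that with probability at least $1-\delta$,
$$v_{t,n}\in[\underline v_{t,n},\bar v_{t,n}]\ \text{ for all }t,n,\qquad\sum_{t=1}^T\Delta_{t,n_t}^2\le H.\tag{1}$$

For linear instances, let $V_t=I+\sum_{\tau<t}x_{\tau,n_\tau}x_{\tau,n_\tau}^\top$ and $J=d\log(1+4T/d)$. Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11) show that, with probability $1-\delta$, ridge regression errs at every $x$ and $t$ by at most $r\|x\|_{V_t^{-1}}$, where $r=2+\sqrt{J+2\log(1/\delta)}$. They also show that $\sum_t\min\{1,\|x_{t,n_t}\|^2_{V_t^{-1}}\}\le2J$. After clipping the intervals to $[0,1]$, (1) holds with $H=8r^2J=\tilde O(d^2)$.

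## 3. Goodness Functions

**Definition 1.** A *goodness function* is a continuous, concave map $G:[0,\infty)^N\to[0,\infty)$ that is homogeneous of degree one and strictly increasing in each coordinate on $(0,\infty)^N$. It is *essential* if $G(u)=0$ whenever some $u_n=0$.

An essential function regards an outcome that leaves someone with nothing as worthless. Three families are relevant here.

- **Power means.** For positive weights summing to one, $M_{p,w}(u)=(\sum_nw_nu_n^p)^{1/p}$ and $M_{0,w}(u)=\prod_nu_n^{w_n}$. These are essential exactly when $p\le0$. Nash welfare is $M_{0,w}$ with equal weights. Throughout, $p$ is finite.
- **Other essential functions.** Examples include sums of essential power means, nested means over groups of agents, and geometric means that give larger weights to poorer ranks.
- **Weighted Gini functions.** These are $\sum_nw_nu_{(n)}$, where $u_{(1)}\le\dots\le u_{(N)}$ and $w_1\ge\dots\ge w_N>0$. They are not essential.

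**Example 1.** Take Nash welfare, two agents with orthogonal features, initial totals $(1,1)$, and noiseless feedback. Every item has values $(1,0)$, so the oracle gives everything to agent 1. The optimistic algorithm OFD-UCB of Verma et al. compares upper confidence bounds divided by totals. Agent 2's total stays at $1$, and her upper bound is $\Omega(t^{-1/2})$. Hence agent 1 collects only $\tilde O(\sqrt T)$, and $\mathfrak I_T=(1-o(1))T$.

## 4. Following the Oracle

### 4.1 Power Means

Fix $p<1$ and put $\alpha=1-p$. From totals $O$, the oracle for $M_{p,w}$ maximizes $w_n\int_{O_n}^{O_n+v_n}z^{-\alpha}dz$. Its choice $j$ therefore satisfies
$$w_jv_jO_j^{-\alpha}\ge w_nv_n(O_n+1)^{-\alpha}\quad\text{for all }n.\tag{2}$$
We need only a weaker property. An allocation trajectory starting in $[0,1]^N$ is *$s$-greedy* if each of its choices $j$ satisfies
$$w_jv_j(O_n+s)^\alpha\ge w_nv_n(O_j-s)_+^\alpha\quad\text{for all }n.\tag{3}$$
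The oracle is $1$-greedy.

The algorithm keeps a *ledger* $W\in\mathbb R^N$. It allocates using pessimistic estimates, and adds a fictitious *credit* to every agent's entry to cover its possible error. Credits are only bookkeeping; nothing is paid.

> **OFD-Ledger.** Parameters: $\lambda\ge\alpha+2$ and $1\le s\le T$. Set $k=1+(\lambda+1)/\alpha$ and $W_n=2s\lambda^2$ for all $n$. In each round:
>
> 1. If $\max_n\Delta_{t,n}>1/(k\lambda)$, select an agent with the widest interval. Add credit $1$ to every entry.
> 2. Otherwise, select $i\in\arg\max_nw_n\underline v_{t,n}W_n^{-\alpha}$. Add $\underline v_{t,i}$ to $W_i$, and add credit $1/\lambda$ to every entry.

**Theorem 1.** *Let $\Lambda=\log\big(e^8\lambda T(3T)^\alpha/w_{\min}\big)$. With probability at least $1-\delta$, simultaneously for all $s$-greedy trajectories $O$, rounds $t\le T$ and agents $n$,*
$$U_{t,n}\ge e^{-\Lambda/\lambda}O_{t,n}-2s\lambda^2-T/\lambda-Hk^2\lambda^2.\tag{4}$$
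*In particular, $s=1$ and $\lambda=\max\{\alpha+2,(T/H)^{1/5}\}$ give*
$$\mathfrak I_T\le C_p\,H^{1/5}T^{4/5}\log(2T/w_{\min}),$$
*where $C_p$ depends only on $p$. For linear instances, this is $\tilde O(d^{2/5}T^{4/5})$.*

**Proof outline.** We track a high power of the ratios $O_n/W_n$. If the oracle selects $j$ and the learner selects $i$, the two selection rules imply that $i$'s ratio is at least $j$'s, up to estimation error. The learner's step therefore offsets the oracle's step, and the credit covers the error. Appendix A contains the full proofs of the upper bounds.

### 4.2 Nash Welfare

For Nash welfare, we scale the required accuracy with the item's largest possible value, and scale the credit with the winning score.

> **OFD-Nash.** Set $\rho=(H/T)^{1/4}$, $B=6\rho T$, $A=3^{N+1}$, and $W_n=AB$ for all $n$. In each round, let $\sigma=\max_n\bar v_{t,n}$.
>
> 1. If $\sigma\le\rho$ or $\max_n\Delta_{t,n}>\rho\sigma$, select an agent with the widest interval. Add credit $2\sigma$ to every entry.
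> 2. Otherwise, select an agent $i$ attaining $\pi=\max_n\underline v_{t,n}/W_n$. Add $\underline v_{t,i}$ to $W_i$, and add credit $AB\pi$ to every entry.

**Theorem 2.** *For Nash welfare, with probability at least $1-\delta$, OFD-Nash has*
$$\mathfrak I_T\le54\,N3^N\log(3T)\,H^{1/4}T^{3/4}.$$

**Proof outline.** For every set of agents, the product of its ledger entries exceeds the product of its oracle totals by a prescribed margin. Whenever the oracle is about to exhaust a set's margin, the learner's update benefits that same set.

**Theorem 3.** *Fix $N\ge2$ and an equally weighted power mean with $p<1$. There is $c>0$ such that, for all large $T$, every learner has $\mathbb E\mathfrak I_T\ge cT^{3/4}$ on some linear instance with $d=2$, i.i.d. items and standard Gaussian noise.*

**Proof outline.** Two agents compete for $\Theta(T)$ items of value about $T^{-1/4}$. An undetectable difference of order $T^{-1/2}$ determines who receives most of them. Appendix B contains the full proofs of the lower bounds.

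## 5. Which Oracles Can Be Followed

**Theorem 4.** *Let $N\ge3$ and let $G$ be an essential goodness function. Exactly one of the following holds.*

1. *$G$ is a positive multiple of $M_{p,w}$ with $p\le0$. Then, for each fixed $d$, OFD-Ledger achieves $\mathbb E\mathfrak I_T=\tilde O(T^{4/5})$ and $\mathbb E\mathfrak R_T^\star\le o(T^2)$, uniformly over linear instances.*
2. *There is $c>0$ such that, for all large $T$, every learner has $\mathbb E\mathfrak I_T\ge cT$ and $\mathbb E\mathfrak R_T^\star\ge cT^2$ on some linear instance with $d=2$ and a fixed item sequence.*

Neither symmetry nor differentiability is assumed. The dichotomy is also unstable under perturbation: adding any positive multiple of the harmonic mean to Nash welfare moves it from the first case to the second.

**Proof outline.** An agent with almost nothing can win many items with values too small to detect. This hides the oracle's total for a second agent $k$. If the trade-off between agents $i$ and $j$ depends on $k$'s total, the learner cannot tell which of them the oracle will favor next. If no such dependence exists, $G$ is a power mean.

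**Theorem 5.** *Let $N\ge3$. The second alternative of Theorem 4 holds for every weighted Gini function with $w_1>w_N>0$.*

This covers the weights $w_n=\rho^{n-1}$ of Verma et al. for every $0<\rho<1$, although their own regret is $\tilde O(\sqrt T)$ for these weights.

**Proof outline.** A Gini function is linear while the ranking is fixed. An invisible perturbation can therefore decide linearly many allocations. A later change of ranking turns the wrong guess into a welfare loss.

## 6. Conclusion

Among essential goodness functions of at least three agents, power means are exactly those whose oracle a learner can follow. For them, the guarantee holds for every agent, at every time, on every item sequence.

Some questions remain open. Outside equally weighted Nash welfare, we leave a gap between the exponents $3/4$ and $4/5$. We do not know whether the factor $3^N$ in Theorem 2 is necessary, and we do not classify all non-essential functions. Finally, the linear lower bounds use non-i.i.d. sequences with zero or very small values, so more functions may be learnable on restricted inputs.

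## Appendix A. Regret Analysis

We work on the event (1) and omit the round index where possible. The first lemma is deterministic.

**Lemma 1.** *Let $\lambda,s,k,\Lambda$ be as in Section 4.1, and start with $W_n=2s\lambda^2$. Suppose each round has numbers $b_n\in[0,v_n]$ and $\gamma\in[0,1]$ with*
$$\gamma\ge\min\{v_n,\;k(v_n-b_n)\}\quad\text{for all }n.$$
*Suppose the update is $W\leftarrow W+b_ie_i+\gamma\mathbf 1$, where $i\in\arg\max_nw_nb_nW_n^{-\alpha}$. Then every $s$-greedy trajectory satisfies $O_{t,n}\le e^{\Lambda/\lambda}W_{t,n}$ for all $t\le T$ and all $n$.*

*Proof.* Put $o_n=O_n+s$, $q_n=o_n/W_n$ and $\beta_n=w_nW_n^{-\alpha}\le1$. Define
$$\Psi=\sum_nw_no_n^{\lambda+1}W_n^{-\lambda-\alpha}=\sum_n\beta_nq_n^\lambda o_n.$$
Initially $q_n\le1$ and $o_n\le2s$, so $\Psi\le2T$.

Consider a round in which the trajectory selects $j$. All symbols refer to the start of the round. Update $O$ first. By the mean value theorem, $\Psi$ increases by
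$$I\le(\lambda+1)\beta_jv_j(q_j+\lambda^{-2})^\lambda.\tag{5}$$
Now update $W$. Each entry grows by at most $2$, hence by a factor of at most $1+\lambda^{-2}$. Since $\lambda+\alpha+1\le2\lambda$, the mean value theorem shows that $\Psi$ decreases by
$$D\ge\lambda e^{-2/\lambda}\big(\beta_ib_iq_i^{\lambda+1}+\gamma\beta_jq_j^{\lambda+1}\big).\tag{6}$$
This also holds when $i=j$.

If $v_j=0$ or $q_j\le e^{6/\lambda}$, then (5) gives $I\le2e^7\lambda$.

Otherwise $o_j\ge W_j\ge2s\lambda^2$, so $O_j-s\ge(1-\lambda^{-2})o_j$. Apply (3) with $n=i$ and divide by $W_i^\alpha W_j^\alpha$:
$$\beta_jv_jq_i^\alpha\ge(1-\lambda^{-2})^\alpha\beta_iv_iq_j^\alpha.$$
The choice of $i$ gives $\beta_iv_i\ge\beta_ib_i\ge\beta_jb_j$. Therefore
$$q_i\ge(1-\lambda^{-2})\,q_j\,(b_j/v_j)^{1/\alpha}.$$
Using $(1-\lambda^{-2})^{\lambda+1}\ge e^{-1/(\lambda-1)}\ge e^{-2/\lambda}$, we obtain
$$\beta_ib_iq_i^{\lambda+1}\ge e^{-2/\lambda}\beta_jq_j^{\lambda+1}\,v_j(b_j/v_j)^k.$$
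Bernoulli's inequality gives
$$v_j(b_j/v_j)^k\ge\max\{0,\;v_j-k(v_j-b_j)\}\ge v_j-\gamma.$$
Substituting in (6) and using $q_j>e^{6/\lambda}$,
$$D\ge\lambda e^{-4/\lambda}\beta_jv_jq_j^{\lambda+1}\ge\lambda e^{2/\lambda}\beta_jv_jq_j^\lambda\ge I.$$

Thus $\Psi\le2T+2e^7\lambda T\le e^8\lambda T$ after every round. If $q_n\ge1$, then $1\le W_n\le o_n\le3T$, so $\Psi\ge w_n(3T)^{-\alpha}q_n^\lambda$. Hence $q_n\le e^{\Lambda/\lambda}$ in all cases. ∎

### A.1 Proof of Theorem 1

Step 1 satisfies Lemma 1 with $b=0$ and $\gamma=1$, since every agent is then a maximizer. Step 2 satisfies it with $b=\underline v$ and $\gamma=1/\lambda$.

By (1), Step 1 occurs at most $Hk^2\lambda^2$ times. Apart from credits, an entry never grows by more than the value its agent receives. Therefore
$$W_{t,n}\le U_{t,n}+2s\lambda^2+T/\lambda+Hk^2\lambda^2,$$
which proves (4). For $s=1$, it follows that
$$\mathfrak I_T\le(T+1)\Lambda/\lambda+2\lambda^2+T/\lambda+Hk^2\lambda^2.$$
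Since $k\le(1+2/\alpha)\lambda$, the stated rate follows when $\lambda=(T/H)^{1/5}$. In the remaining case, $\mathfrak I_T\le T\le(\alpha+2)H^{1/5}T^{4/5}$. ∎

### A.2 Proof of Theorem 2

We may assume $AB\le T$, since otherwise the bound exceeds $T$. Then $\rho\le1/2$. Also $B\ge6$. Since $\pi\le1/(AB)$, each entry grows by at most $2$ per round, so $AB\le W_n\le3T$.

**The invariant.** Write $O=U^\star$. For a nonempty set $S$ of agents, put
$$\ell_n=\log\frac{W_n}{O_n},\qquad\eta_S=\frac{B}{\min_{n\in S}W_n},\qquad\Gamma_S=\sum_{n\in S}\ell_n-3^{|S|}\eta_S.$$
We claim that $\Gamma_S>0$ for all $S$ at all times. This holds initially, because $3^{|S|}\eta_S\le1/3<\log(AB)\le\ell_n$.

Interpolate $O$ and $W$ linearly within each round, and suppose there is a first time at which some $\Gamma_S$ is zero. Tildes denote values at that time, and plain symbols denote values at the start of that round. Let $j$ be the oracle's choice, let $a_n$ be the round's increment of $W_n$, and put $m=|S|$.

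Increasing $W$ cannot decrease $\Gamma_S$, so $j\in S$ and $v_j>0$. The constraint for $S\setminus\{j\}$ gives $\sum_{n\in S\setminus\{j\}}\tilde\ell_n\ge0$, which is also true for the empty set. Hence
$$\tilde\ell_j\le3^m\tilde\eta_S\le\tfrac13,\qquad O_j\ge e^{-1/3}\tilde W_j-1>\tilde W_j/2.\tag{7}$$
It suffices to prove
$$\sum_{n\in S}\frac{a_n}{\tilde W_n}>\frac{v_j}{\tilde O_j}.\tag{8}$$
Indeed, $\sum_{n\in S}\ell_n$ then has positive derivative at this time. Since $\eta_S$ is non-increasing, $\Gamma_S$ would have been negative just before, a contradiction.

In Step 1, $a_j=2\sigma\ge2v_j$, so (8) follows from (7).

In Step 2, some agent has $\underline v_n\ge\sigma/2$. Thus $\pi\ge\sigma/(6T)$, or equivalently $\rho\sigma\le B\pi$. Consequently,
$$v_i\ge\pi W_i,\qquad v_j\le\pi(W_j+B).\tag{9}$$

We next show that $i\in S$. Suppose otherwise, and put $\eta'=\tilde\eta_{S\cup\{i\}}\ge\tilde\eta_S$. From $\tilde\Gamma_{S\cup\{i\}}\ge0=\tilde\Gamma_S$ and (7),
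$$\tilde\ell_i-\tilde\ell_j\ge3^{m+1}\eta'-2\cdot3^m\tilde\eta_S\ge3\eta'.$$
On the other hand, the Nash oracle has $v_j/O_j\ge v_i/O_i$. By (9), $W_i/O_i\le(W_j+B)/O_j$. As $\tilde O_i=O_i$,
$$\tilde\ell_i-\tilde\ell_j\le\log\frac{\tilde W_i}{W_i}+\log\frac{W_j+B}{\tilde W_j}+\log\frac{\tilde O_j}{O_j}\le\frac4{\tilde W_i}+\frac{B+2}{\tilde W_j}\le2\eta'.$$
This contradiction proves $i\in S$.

Now write $\eta=\tilde\eta_S$. The ledger update gives
$$\sum_{n\in S}\frac{a_n}{\tilde W_n}\ge\pi\frac{W_i}{\tilde W_i}+A\pi\eta\ge\pi\big(1+(A-1)\eta\big).$$
By (7), (9) and $e^x\le1+2x$ on $[0,1]$,
$$\frac{v_j}{\tilde O_j}\le\pi(1+\eta)e^{3^m\eta}\le\pi\big(1+2(3^N+1)\eta\big).$$
Since $A-1>2(3^N+1)$ for $N\ge2$, (8) holds. This proves the invariant.

**The total credit.** Singleton sets give $U^\star_{t,n}<W_{t,n}$. So $\mathfrak I_T$ is at most $AB$ plus the sum of the per-round credits.

- Rounds with $\sigma\le\rho$ contribute at most $2\rho T$.
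- In the other Step 1 rounds, $\sigma\le\Delta_{t,n_t}^2/\rho^3$. They contribute at most $2H/\rho^3=2\rho T$.
- In Step 2, $\log W_i$ grows by at least $\log(1+\pi)\ge\pi/2$. These rounds contribute at most $2ABN\log(3T)$.

Adding these terms proves the theorem. ∎

## Appendix B. Lower Bounds

Each construction has two *worlds*, indexed by $\xi\in\{0,1\}$, with values $v_{t,n}=a_{t,n}+\xi c_{t,n}$ and standard Gaussian noise. These are linear instances with features $(a_{t,n},c_{t,n})$ and $\theta^\star=(1,\xi)$.

An item is *private* if exactly one agent values it. The oracle always gives such an item to that agent.

**Lemma 2.** *If $\sum_t\max_nc_{t,n}^2\le\varepsilon^2$ surely, then the laws of the learner's history in the two worlds have total variation distance at most $\varepsilon/2$.*

*Proof.* The chain rule bounds their relative entropy by $\varepsilon^2/2$. Apply Pinsker's inequality. ∎

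**Lemma 3.** *Let $c,C>0$. Suppose that, for all large $L$, every learner with horizon $T\ge CL$ has an instance of at most $CL$ items on which both its expected individual regret and the expected final value of $G(U^\star)-G(U)$ are at least $cL$. Then the second alternative of Theorem 4 holds.*

*Proof.* Append items of value zero until round $T$. Then
$$\mathbb E\mathfrak R_T^\star\ge cL(T-CL)-CL(CL+1)G(\mathbf 1).$$
Take $L=\lfloor\varepsilon T\rfloor$ for a sufficiently small constant $\varepsilon$. ∎

### B.1 Proof of Theorem 3

Let $\tau=c_0T^{-1/4}$, where $6\alpha c_0^2=1/10$. All totals start at $1$, and only agents 1 and 2 value any item. There are three equally likely types, with values
$$(1,0),\qquad(0,1),\qquad\big(\tau+6\alpha(2\xi-1)\tau^2,\ \tau\big).$$
Call the third type *contested*. We say that agent 1 is favored in world 1, and agent 2 in world 0.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all three type counts lie in $(t/3)[1-\tau/2,1+\tau/2]$ for every $T/10\le t\le T$. For large $T$, on this event both $U^\star_{t,n}$ and $U^\star_{t,n}+1$ lie in $(t/3)[1-\tau,1+3\tau]$ for $n=1,2$. The $\alpha$-th power of any ratio of these numbers is at most $1+5\alpha\tau$.

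By (2), the oracle then gives every contested item after round $\lceil T/10\rceil$ to the favored agent. In expectation, she receives at least $0.28T$ contested items.

Let $K_n$ count the contested items that the learner gives to $n$. By Lemma 2, the total variation distance is at most $6\alpha\tau^2\sqrt T=1/10$. Hence
$$\mathbb E_1K_1+\mathbb E_0K_2\le T/3+T/10.$$
In one world, the favored agent thus receives at most $0.22T$ contested items in expectation. Each is worth at least $\tau$ to her, and the oracle also gives her all her private items. Her expected loss is at least $0.06\,\tau T$. ∎

### B.2 Proof of Theorem 4

We use two facts about concave functions on an open convex set (Rockafellar, 1970, Theorem 25.5 and Corollary 24.5.1). Such a function is differentiable almost everywhere. At a point $u$ of differentiability, all supergradients at points tending to $u$ converge to $\nabla G(u)$.

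For a goodness function, supergradients are invariant under positive scaling of the argument. Moreover, $\partial_nG(u)\ge G(u+e_n)-G(u)>0$.

**Lemma 4.** *Let $G$ be essential and let $i,j,k$ be distinct agents. Suppose $G$ is differentiable at two positive vectors $u,u'$ that differ only in coordinate $k$, and that $\partial_iG/\partial_jG$ differs at these vectors. Then the second alternative of Theorem 4 holds.*

*Proof.* Assume $u'_k>u_k$. After exchanging $i$ and $j$ if necessary, choose $r_i,r_j\in(0,1]$ with
$$r_i\partial_iG(u)>r_j\partial_jG(u),\qquad r_i\partial_iG(u')<r_j\partial_jG(u').$$
A *contested* item is worth $r_i$ to $i$, $r_j$ to $j$, and zero to the others.

By the facts above, there is $\eta>0$ with the following property for all large $L$. From any state within sup-distance $2\eta L$ of $Lu$, the oracle gives a contested item to $i$. From any state within that distance of $Lu'$, it gives the item to $j$.

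Let $\varphi(\zeta)$ be the value of $G$ at $Lu$ with coordinate $i$ replaced by $\zeta$. This function is continuous and strictly increasing, with $\varphi(0)=0$. Put $M=\lfloor L(u'_k-u_k)\rfloor$. Working backwards, choose $0<\zeta_0<\dots<\zeta_M=1/L$ such that
$$\varphi(\zeta_m)=\Big(1+\frac2{Lu_k}\Big)\varphi(\zeta_{m-1}).$$
Agent $i$ starts at $\zeta_0$, and all other agents start at $1$. The first four phases are as follows.

1. Private items bring the oracle's total for each $n\ne i$ to $Lu_n$.
2. For $m=1,\dots,M$, an item arrives that is worth $1$ to $k$, $\xi(\zeta_m-\zeta_{m-1})$ to $i$, and zero to the others.
3. Private items of total value $Lu_i$ arrive for $i$.
4. $Q=\lfloor\eta L\rfloor$ contested items arrive.

**The oracle.** In world 0, every item of Phase 2 goes to $k$. In world 1, every such item goes to $i$, by induction. Indeed, monotonicity and homogeneity show that giving it to $k$ multiplies $G$ by at most $1+1/(Lu_k)$. Giving it to $i$ multiplies $G$ by $1+2/(Lu_k)$.

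After Phase 3, the oracle is therefore within distance $1$ of $Lu$ in world 1, and of $Lu'$ in world 0. All contested items go to $i$ in world 1 and to $j$ in world 0.

**The learner.** Before Phase 4, in either world, the oracle has given $i$ and $j$ every item they value. So the learner has no surplus for either of them.

Lemma 2 bounds the total variation distance by $1/(2L)$. If $K_n$ counts the contested items that the learner gives to $n$, then
$$\mathbb E_1K_i+\mathbb E_0K_j\le Q\big(1+1/(2L)\big).$$
Hence there are a world and an agent $a\in\{i,j\}$ with $\mathbb EU_a\le U_a^\star-r_aQ/3$. Fix this world. The expected individual regret is already $\Omega(L)$.

**The welfare loss.** Put $z=u_a+\eta r_a$ and $\kappa=1-\eta r_a/(3z)\in(0,1)$. Then
$$U_a^\star/L\to z,\qquad\mathbb EU_a/L\le\kappa z+o(1).$$
All totals are at most $CL$ for a constant $C$.

Append private items of total value $KL$ for each agent other than $a$, where $K$ is chosen below. Define $\chi(x)=G(xe_a+\sum_{n\ne a}e_n)$. Monotonicity, homogeneity and Jensen's inequality give
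$$G(U^\star)/L\ge K\chi(z/K)-o(1),\qquad\mathbb EG(U)/L\le(K+C)\chi(\kappa z/K)+o(1).$$

For some $K\in\{1,\kappa^{-1},\kappa^{-2},\dots\}$, the first main term strictly exceeds the second. Otherwise we would have $\chi(z\kappa^m)\le(1+C\kappa^m)\chi(z\kappa^{m+1})$ for all $m\ge0$. Iterating would give
$$0<\chi(z)\le e^{C/(1-\kappa)}\chi(0)=0,$$
which is impossible. With this $K$, the expected welfare loss is $\Omega(L)$ after $O(L)$ items.

The agent $a$ depends on the learner's algorithm but not on its random outcomes, so the item sequence is fixed in advance. There are only two choices of $a$, so the constants are uniform over learners. Lemma 3 completes the proof. ∎

The next lemma is a version of the classical characterization of power means. We include a proof because $G$ need not be smooth.

**Lemma 5.** *Let $N\ge3$ and let $G$ be essential. If no $i,j,k,u,u'$ as in Lemma 4 exist, then $G$ is a positive multiple of $M_{p,w}$ with $p\le0$.*

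*Proof.* For almost every $y\in\mathbb R^N$, define
$$\gamma_{ij}(y)=\log\frac{\partial_iG(e^{y_1},\dots,e^{y_N})}{\partial_jG(e^{y_1},\dots,e^{y_N})}.$$
These functions are locally bounded, and they satisfy $\gamma_{ji}=-\gamma_{ij}$ and $\gamma_{ij}+\gamma_{jk}=\gamma_{ik}$. By homogeneity, each translation along $\mathbf 1$ preserves $\gamma_{ij}$ almost everywhere. By hypothesis, so does each translation along $e_k$ for $k\ne i,j$.

Convolution with a smooth, compactly supported kernel preserves all these identities. The smoothed functions therefore have the form $h_{ij}(y_i-y_j)$, with
$$h_{ij}(x)+h_{jk}(x')=h_{ik}(x+x')\quad\text{for all }x,x'$$
whenever $i,j,k$ are distinct. Differentiating in $x$ and in $x'$ shows that all $h_{ij}$ are affine with a common slope.

Such families form a finite-dimensional space, which is closed under local $L^1$ convergence. Letting the kernel shrink gives
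$$\gamma_{ij}(y)=\log(w_i/w_j)-\alpha(y_i-y_j)\quad\text{almost everywhere},$$
for some $\alpha\in\mathbb R$ and positive weights summing to one.

Thus $\nabla G(u)$ is proportional to $(w_nu_n^{-\alpha})_n$ almost everywhere. Euler's identity $u\cdot\nabla G(u)=G(u)$ yields
$$\partial_n\log G(u)=\frac{w_nu_n^{-\alpha}}{\sum_mw_mu_m^{1-\alpha}}=\partial_n\log M_{1-\alpha,w}(u).$$
Both logarithms are locally Lipschitz on $(0,\infty)^N$, so their difference is constant. Since $G$ is essential, $1-\alpha\le0$. ∎

*Completion of the proof of Theorem 4.* If $G$ is not a multiple of a power mean, Lemmas 4 and 5 give the second alternative.

If it is, Theorem 1 with $\delta=1/T$ bounds $\mathbb E\mathfrak I_T$ and excludes the second alternative. Let $\omega$ be the modulus of continuity of $G$ on $[0,2]^N$ in the sup norm. Comparing $U_t^\star$ with the coordinatewise minimum of $U_t$ and $U_t^\star$ gives
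$$G(U_t^\star)-G(U_t)\le T\,\omega(\mathfrak I_T/T).$$
Since $\omega$ is bounded and tends to zero at zero, $\mathbb E\mathfrak R_T^\star\le o(T^2)$ uniformly. ∎

### B.3 Proof of Theorem 5

Choose ranks $a<b$ with $w_a/w_b<w_1/w_N$. The pair $(1,2)$ works if $w_2>w_N$, and $(2,N)$ works otherwise.

Start all totals at $1$, and use private items to bring the oracle's total for agent $n$ to $2nL$. Then send $L$ contested items, valued only by agents $a$ and $b$, with
$$v_a=\frac{w_b}{2w_1}\Big(1+\frac{2\xi-1}L\Big),\qquad v_b=\frac{w_a}{2w_1}.$$
The oracle's ranking cannot change during this phase, so it compares $w_av_a$ with $w_bv_b$. It gives all these items to $a$ in world 1 and to $b$ in world 0.

The total variation distance is at most $1/(2\sqrt L)$. So in one world the oracle's recipient $i$ receives $K_i$ contested items from the learner, with $\mathbb EK_i\le2L/3$. Her expected loss is $\Omega(L)$. Let $j$ be the other agent in $\{a,b\}$.

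Append $O(L)$ private items that make $i$ the poorest and $j$ the richest under the oracle. Let $\pi(n)$ be the final rank of $n$ under the oracle. A Gini function is the minimum of its linear forms over all rankings, so
$$G(U^\star)-G(U)\ge\sum_nw_{\pi(n)}(U_n^\star-U_n)\ge(w_1v_i-w_Nv_j)(L-K_i).$$
As $L\to\infty$, the first factor tends to $(w_1w_j-w_Nw_i)/(2w_1)$. This is positive because $w_i/w_j\le w_a/w_b<w_1/w_N$. Lemma 3 completes the proof. ∎

## Appendix C. Frequently Asked Questions

**Question 1.** Why is individual regret one-sided?

**Answer.** Two-sided closeness is impossible for every essential goodness function, including Nash welfare. After Phase 2 in Lemma 4, the oracle's totals for agent $k$ differ by $\Omega(L)$ between the two worlds. The learner's expected totals differ by only $O(1)$. In one world it must therefore be far from the oracle, and the best it can do is to err in that agent's favor.

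**Question 2.** What if the oracle acts on its noisy totals, as in Verma et al.?

**Answer.** Suppose those totals stay positive, so that the power mean is defined. If they remain within $s-1$ of the expected totals, then (2) implies that the oracle is $s$-greedy. For sub-Gaussian noise, this holds with high probability for $s=\tilde O(\sqrt T)$. Taking $\lambda=T^{1/6}$ in (4) then gives individual regret $\tilde O(T^{5/6})$ on linear instances of fixed dimension.
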